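# A Tight Barrier for Learning from Decoupled Private Node Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are trained with node-level differential privacy in two main ways. *Gradient perturbation* evaluates the network on raw neighborhoods and adds noise afterwards. *Private node embedding* adds noise to what each node hears from its neighbors and then treats the nodes as separate examples. Xiang, Wang and Wang argued that the second approach has an intrinsic utility barrier. Their bound concerns one embedding and does not limit what can be learned from many.

We determine the barrier on graphs made of $n$ independent stars of constant size, with finite record domains, $\varepsilon=O(1)$ and $\delta\le c/n^2$. We allow any number of adaptive private stages with any noise, provided no stage reads raw records of both centers and leaves. For every bounded statistic $f$ of a star, accuracy $\alpha$ requires $\Omega(\gamma^2/(\alpha\varepsilon)^2)$ stars, where $\gamma$ is an approximate factorization norm of $f$. One randomized bit per star attains this bound, up to a constant factor in the approximation tolerance and the additive cost of a private average. The same bounds hold for training one output weight on top of any fixed GNN score.

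At constant accuracy, gradient perturbation trains that weight with $O(1/\varepsilon)$ stars. Decoupled embeddings need $2^{\Omega(\sqrt k)}$ stars for one $k$-dimensional attention gate, and $\Theta(2^k/\varepsilon^2)$ for a standard layer of width $O(k)$. We also treat arbitrary private embeddings that do not read labels. For a known feature distribution and a finite class, a similar norm governs learning, up to a logarithmic factor and a baseline cost.

## 1. Introduction

Message passing makes one person's record part of other people's training examples. Two families of methods handle this under node-level differential privacy (DP). The first limits how many examples a node enters and perturbs the gradients [1, 4, 5, 6]. The second, represented by GAP [2] and ProGAP [3], perturbs the aggregated messages. Once these are private, every node owns one self-contained example, and an ordinary private learner can finish the job.

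The second design is convenient, so it matters whether it gives anything up. Xiang, Wang and Wang [1] argued that it does. They bound the precision of a class-aligned classifier applied to one private embedding by about $e^\varepsilon/(e^\varepsilon+C-1)$, where $C$ is the number of classes.

That bound leaves the question open for three reasons. It requires the embedding to hide the node's own record, whereas GAP gives that record to the learner. It does not concern training, where noise may average out over many nodes. It also says nothing about alternating between embedding and training.

**This work.** We ask how much data such a design needs. The answer depends on how well the interaction between a node and its neighborhood can be written as an inner product. Suppose a statistic $f$ of a node's record $x$ and its neighborhood $y$ satisfies
$$f(x,y)\approx g_1(x)+g_2(y)+\gamma\,\langle u_x,v_y\rangle,\qquad \|u_x\|,\|v_y\|\le 1 .$$
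Then randomized response estimates the inner-product part with error $O(\gamma/(\varepsilon\sqrt n))$. We show that deeper message passing, correlated noise, learned encoders and unlimited computation cannot improve on the best such approximation by more than constants.

Our contributions are as follows. The first three concern independent stars of constant size, with finite domains, $\varepsilon=O(1)$ and $\delta\le c/n^2$.

- We give matching upper and lower bounds for every bounded statistic, over all pipelines that keep the raw records of centers and leaves apart (Theorems 1 and 2). The bounds match up to constants, a constant rescaling of the tolerance, and the cost of a private average.
- The lower bound applies to all interactive two-party DP protocols. Tight bounds in that model were known for particular statistics, notably the inner product [8, 9]. To our knowledge, ours is the first for every statistic.
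- We evaluate the bound on GNN layers. The gap to gradient perturbation can be polynomial or exponential in the feature length (Theorems 3 and 4).
- We treat embeddings that read all features together but no labels. For a known feature distribution, a finite class and $\delta\le c/n$, we obtain bounds that match up to a logarithm and a baseline cost (Theorem 5). This result is not specific to graphs.

## 2. Background

### 2.1 Graph Neural Networks

A message-passing layer updates the state $s_v$ of node $v$ by
$$m_v=\mathbf{AGG}(\{s_u: u\in\mathcal{NB}(v)\}),\qquad s_v\leftarrow\phi(s_v,m_v).$$
This is the form used in [1]. The aggregator does not see the receiver's state, and the two meet only inside $\phi$. GAP and ProGAP add noise to $m_v$ before that meeting. Gradient perturbation adds noise after it.

### 2.2 Differential Privacy

**Definition 1 (DP [7]).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in S]\le e^\varepsilon\Pr[\mathcal M(Z')\in S]+\delta$ for all events $S$ and all inputs $Z,Z'$ that differ by replacing one node's record.

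We keep the edges fixed and public. Protecting the edges as well is a stronger requirement, so our lower bounds apply to it.

**Factorization norm.** For a real matrix $M$, let $\gamma_2(M)$ be the least $\gamma\ge0$ such that $M(x,y)=\gamma\langle u_x,v_y\rangle$ for vectors of norm at most one. Appendix A lists the standard facts about this norm that we use.

### 2.3 Challenges & Existing Methods

**Challenges.** *1) The stages are centrally private.* A stage may read many nodes and add a single noise term to a sum over them. Lower bounds for local privacy therefore do not apply. Changing one star at a time gives only the square root of the correct bound.

*2) Hard distributions are correlated.* For a general statistic, duality supplies distributions in which a node and its neighborhood are strongly dependent. Their density with respect to a product distribution can be arbitrarily large. The usual conditional independence argument then fails, and events of probability $\delta$ can dominate second moments.

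**Existing methods.** McGregor et al. [8] showed that two parties cannot privately compute the inner product of $n$-bit strings with error much below $\sqrt n$. Haitner et al. [9] sharpened this result. Edmonds, Nikolov and Ullman [12] characterized linear queries by a factorization norm in the non-interactive local model. We need a bound for arbitrary statistics that allows both interaction and central noise.

## 3. Privacy Problem Formulation

**Data.** The graph consists of $n$ disjoint stars, each with a labeled center and $d$ unlabeled leaves. Center $i$ has record $x_i\in\mathcal X$, and its leaves have the joint record $y_i\in\mathcal Y$. Both sets are finite but arbitrarily large. The pairs $(x_i,y_i)$ are drawn independently from an unknown distribution $P$. Write $X=(x_i)_i$ and $Y=(y_i)_i$.

**Definition 2 (Decoupled pipeline).** A decoupled pipeline runs finitely many stages and records their outputs in a transcript $T$.

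- A *center stage* reads $X$ and the transcript so far. A *leaf stage* reads $Y$ and the transcript so far.
- Each side may keep its own memory and coins. The transcript determines which side acts next.
- At the end, a learner reads $T$, $X$ and the center side's memory, and produces the output.

The pipeline is $(\varepsilon,\delta)$-private if $T$ is $(\varepsilon,\delta)$-DP. The final learner need not be private.

**What the definition covers.** Aggregation into the centers is a leaf stage, and aggregation into the leaves is a center stage. Training an encoder or classifier on labeled nodes is a center stage. Each side applies $\phi$ and adds self-loop terms in its own memory.

Thus GAP and ProGAP are decoupled on these graphs at every depth, and composition over their stages makes $T$ private. Stages may read any nodes on their side, so extra edges between centers and leaves add no power. The definition excludes aggregators that read the receiver's raw record. It also excludes methods that are private only because their intermediate embeddings stay hidden.

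**Definition 3 (Tasks).** Let $0<\alpha\le1$. Each requirement below must hold with probability at least $2/3$, for every $P$.

- *Estimating* $f:\mathcal X\times\mathcal Y\to[-1,1]$ means returning $\mathbb E_Pf$ to within $\alpha$.
- Suppose $x=(\xi,\ell)$ consists of features $\xi$ and a label $\ell=\pm1$. Let $h(\xi,y)\in[-1,1]$ be a fixed GNN score. *Training* $h$ means returning any predictor $\hat h(\xi,y)\in[-1,1]$ with
$$\mathbb E_P[\ell\hat h]\ge\max_{|w|\le1}\mathbb E_P[\ell\,wh]-\alpha .$$
For this task we set $f=\ell h$.

Estimation covers a bounded loss or one coordinate of a clipped gradient. Training asks only to compete with the best output weight, and the predictor is tested on clean data.

Gradient perturbation trains $h$ by releasing the gradient in $w$ with Laplace noise and moving to the indicated endpoint. The Laplace mechanism likewise estimates $f$. Both need $O(n_0)$ stars for every $f$, where
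$$n_0=\frac1{\alpha^2}+\frac1{\alpha\varepsilon}.$$

Unless stated otherwise, $0<\varepsilon\le\varepsilon_0$, and $c,C>0$ denote constants that depend only on $d$ and $\varepsilon_0$.

## 4. Our Characterization

**Definition 4 (Interaction norm).** Let
$$\gamma(f,\alpha)=\min\Big\{\gamma_2(M):\ \max_{x,y}|f(x,y)-M(x,y)-g_1(x)-g_2(y)|\le\alpha\Big\},$$
where the minimum is over $M$, $g_1$ and $g_2$.

### 4.1 Algorithmic Solution

Take a decomposition attaining $\gamma=\gamma(f,\alpha/4)$, shifted so that $g_2$ vanishes at some point. If $\gamma\le\alpha/4$, replace $M$ and $\gamma$ by zero. Grothendieck's inequality gives random sign functions $\sigma,\tau$ with $M(x,y)=2\gamma\,\mathbb E[\sigma(x)\tau(y)]$. Put $B=2\gamma/\tanh(\varepsilon/4)$.

> **Algorithm 1: One-bit embedding**
>
> 1. Draw and publish independent copies $(\sigma_i,\tau_i)$, $i\le n$.
> 2. *Leaf stage.* Publish $R_i=\tau_i(y_i)$, with its sign flipped with probability $1/(1+e^{\varepsilon/2})$. Also publish
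> $$G=\frac1n\sum_i g_2(y_i)+\mathrm{Lap}\Big(\frac{4\|g_2\|_\infty}{\varepsilon n}\Big).$$
> 3. *Center stage.* Output
> $$G+\frac1n\sum_i\big(g_1(x_i)+B\sigma_i(x_i)R_i\big)+\mathrm{Lap}\Big(\frac{2(\|g_1\|_\infty+B)}{\varepsilon n}\Big).$$

**Theorem 1.** Both tasks are solved by an $(\varepsilon,0)$-private decoupled pipeline, whose output is also private, whenever
$$n\ge C\Big(\frac{\gamma(f,\alpha/8)^2}{\alpha^2\varepsilon^2}+n_0\Big).$$

The proof is in Appendix B.1.

### 4.2 Impossibility Result

**Theorem 2 (Main result).** Suppose an $(\varepsilon,\delta)$-private decoupled pipeline on $n$ stars solves either task. If $\delta\le c/n^2$, then
$$n\ge c\,\frac{\gamma(f,3\alpha)^2}{\alpha^2\varepsilon^2}.$$
Under the weaker assumption $\delta\le c/n$, we have $n\ge c\,\gamma(f,3\alpha)/(\alpha\varepsilon)$.

The proof rests on an inequality for product distributions. For distributions $\pi,\rho$ and a function $F$, write
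$$F(a,b)=\sum_{x,y}\pi(x)\rho(y)\,a(x)b(y)F(x,y).$$
The expressions $F(a,y)$ and $F(x,b)$ denote the corresponding sums over one argument. The norms $\|\cdot\|_\pi$ and $\|\cdot\|_\rho$ are $L^2$ norms.

**Lemma 1.** Let $\pi,\rho$ have full support, and suppose that

1. $F(1,y)=F(x,1)=0$ for all $x,y$;
2. $\sum_x\pi(x)|F(x,y)|\le2$ and $\sum_y\rho(y)|F(x,y)|\le2$ for all $y$ and $x$, respectively;
3. $|F(a,b)|\le\kappa\|a\|_\pi\|b\|_\rho$ for all $a,b$.

Run a decoupled pipeline on $n$ independent samples from $\pi\otimes\rho$. Suppose $T$ is $(\varepsilon,\delta)$-DP under replacing any one $x_i$ or any one $y_i$, where $\varepsilon>0$ and $0\le\delta\le1$ are arbitrary. Then every $A=A(T,X)\in[-1,1]$ satisfies
$$\Big|\mathbb E\Big[A\sum_{i=1}^nF(x_i,y_i)\Big]\Big|\le e^{2\varepsilon}\min\Big\{5\kappa\varepsilon\sqrt n+27n\sqrt\delta,\ \ n(3\kappa\varepsilon+24\delta)\Big\}.$$

The bound does not involve the variance of $F$ or the sizes of the domains. This is what allows an arbitrary statistic.

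**Proof sketch.** Given $T$, the two sides are independent. Reveal the centers in increasing order and the leaves in decreasing order, and remove from each $F(x_i,y_i)$ the part that is unpredictable from both sides. Privacy makes each remainder small. The opposite orders make different remainders orthogonal, which gives $\sqrt n$ in place of $n$. When $\delta>0$ we clip the posteriors and show that orthogonality survives up to $O(\delta)$.

For Theorem 2, duality gives two distributions that $f$ separates but that product tests barely separate. We mix both with a common product distribution. The derivative of any test along the path between them can then be written using only the stars drawn from the product part. The correlated stars become fixed inputs, and Lemma 1 applies. Full proofs are in Appendices B.2 and B.3.

## 5. Evaluation on GNN Layers

**Theorem 3.** Let $d=1$, $\alpha=1/10$ and $\delta\le c/n^2$, and let $k$ be sufficiently large. The number of stars needed to train each score below is as listed.

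| Score $h(\xi,y)$ | Decoupled pipelines | Gradient perturbation |
|---|---|---|
| $\psi(s(\xi)+s'(y))$, with $\psi$ 1-Lipschitz and $\psi,s,s'$ valued in $[-1,1]$ | $O(1/\varepsilon^2)$ | $O(1/\varepsilon)$ |
| $\operatorname{sign}(\xi-y)$ on $k$-bit integers | $\Theta(k^2/\varepsilon^2)$ | $O(1/\varepsilon)$ |
| $\tanh(\langle\xi,y\rangle/\sqrt k)$ on $\{\pm1\}^k$ | at least $2^{\Omega(\sqrt k)}/\varepsilon^2$ | $O(1/\varepsilon)$ |
| $(-1)^{\langle\xi,y\rangle}$ on $\{0,1\}^k$ | $\Theta(2^k/\varepsilon^2)$ | $O(1/\varepsilon)$ |

The proof is in Appendix B.4.

**Implications.** The first row shows that private embeddings handle a bounded Lipschitz unit well. The second shows that no fixed amount of data suffices for comparing a node with its neighbor at every numerical precision. The third concerns a gate on the scaled dot product used in attention.

The last score is a standard layer $\phi(\xi+y)$, where $\phi$ has two hidden ReLU layers of width $O(k)$. The first computes $\xi_jy_j=\mathrm{ReLU}(\xi_j+y_j-1)$, and the second computes the parity of their sum. For this score the separation holds even with noiseless labels.

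**Theorem 4.** Let $d=1$. Draw $\xi$ uniformly from $\{0,1\}^k\setminus\{0\}$ and, independently, $y$ uniformly from $\{0,1\}^k$. Set $\ell=w(-1)^{\langle\xi,y\rangle}$, where $w$ is one uniformly random sign shared by all stars. Put $\kappa=(2^k-1)^{-1/2}$. For any $\varepsilon>0$, the expected test accuracy of every $(\varepsilon,\delta)$-private decoupled pipeline is at most
$$\frac12+e^{2\varepsilon}\min\big\{5\kappa\varepsilon\sqrt n+14n\sqrt\delta,\ \ n(2\kappa\varepsilon+12\delta)\big\}.$$
One $\varepsilon$-DP gradient step gives perfect accuracy with probability at least $1-e^{-\varepsilon n/2}$.

The proof is in Appendix B.5. For example, fix $\varepsilon$ and take $\delta=n^{-1.1}$, the scale used in the experiments of [1]. As $n\to\infty$ with $n=o(2^{k/2})$, gradient perturbation becomes perfect while every decoupled pipeline tends to random guessing.

## 6. Study on Label-Blind Embeddings

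Some restriction on the embedding algorithm is necessary, since an algorithm that reads everything can simply run gradient perturbation. Definition 2 keeps neighbors apart. We now allow all features to be read together and withhold only the labels.

Let $z_1,\dots,z_n$ be independent instances from a known distribution $D$ with full support on a finite set. An instance may be an unlabeled star, an image or a table row. Each has a label $\ell_i=\pm1$, drawn from an unknown conditional distribution given $z_i$.

**Definition 5 (Label-blind embedding).** A label-blind embedding is any randomized function $T$ of $(z_1,\dots,z_n)$ that is $(\varepsilon,\delta)$-DP under replacing one instance. A learner reads $T$ and all labels, and outputs a predictor $\hat h(z)\in[-1,1]$. The pair *learns* a finite class $\mathcal H$ of $[-1,1]$-valued functions if, for every conditional label distribution, with probability at least $2/3$,
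$$\mathbb E[\ell\hat h]\ge\max_{h\in\mathcal H}\mathbb E[\ell h]-\alpha .$$

Let $\gamma_D(\mathcal H,\alpha)$ be the least $\gamma_2(M)$ for which there are constants $c_h$ with
$$\mathbb E_{z\sim D}|h(z)-M(h,z)-c_h|\le\alpha\quad\text{for all }h\in\mathcal H .$$

**Theorem 5.** One randomized-response bit per instance suffices to learn $\mathcal H$ when
$$n\ge C\Big(1+\frac{\gamma_D(\mathcal H,\alpha/4)^2}{\varepsilon^2}\Big)\frac{\log(2|\mathcal H|)}{\alpha^2}.$$
Conversely, suppose $\gamma_D(\mathcal H,2\alpha)\ge6$ and $\delta\le c/n$. Then every label-blind embedding from which $\mathcal H$ can be learned has
$$n\ge c\,\frac{\gamma_D(\mathcal H,2\alpha)^2}{\alpha^2\varepsilon^2}.$$

The proof is in Appendix B.6.

**Implications.** In this setting, a private representation makes a class cheap to learn only if the class is already close to linear functions of small norm in some fixed feature space. A private learner that sees instances and labels together needs only $O(n_0\log(2|\mathcal H|))$ examples for every finite class [19].

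## 7. Related Work

**Node-level privacy in GNNs.** Gradient perturbation is developed in [1, 4]. Recent work gives end-to-end node privacy for gradient descent on edge records [5, 6]. Aggregation perturbation is developed in [2, 3], and the question of its intrinsic limits comes from [1]. Local node privacy [22] is a different model, in which each node randomizes its own view of the graph.

**Two-party privacy.** Our model is the two-party model of McGregor et al. [8], who observed that private transcripts leave independent, unpredictable posteriors. Inner products are treated in [8, 9], and correlation estimation in [23]. Revealing the two inputs in opposite orders comes from information complexity [11]. Hadar et al. [10] used this kind of tensorization for correlation estimation with limited communication, and the case $\delta=0$ of Lemma 1 is a second-order analogue of their argument. The variance-free treatment of $\delta$ and the transfer to correlated inputs are, to our knowledge, new.

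**Factorization norms.** Linial and Shraibman [15] used these norms to bound communication complexity. Turning a dual solution into hard distributions follows [12, 13], and Algorithm 1 is a factorization mechanism in their sense. The norm estimates in Theorem 3 use known tools: the Hilbert matrix for comparison [21] and polynomial approximation for symmetric predicates [20].

**Private instance encodings.** Daniely and Feldman [14] showed that non-interactive local learning requires a margin. Edmonds, Nikolov and Pitassi [13] characterized agnostic learning in that model. Theorem 5 gives a fixed-distribution counterpart for central encoders, using the block-source viewpoint of [17]. Carlini et al. [18] proved other impossibility results for instance encoding.

## 8. Conclusion

On independent stars of constant size, with bounded $\varepsilon$ and $\delta\le c/n^2$, one norm determines the extra cost of decoupling a node from its neighbors. The barrier anticipated in [1] is mild for nearly bilinear interactions and can be exponential for others.

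Our constants deteriorate exponentially with $d\varepsilon_0$. We do not determine the cost for growing degrees or for vector-valued statistics. We also leave open whether the quadratic bound holds for all $\delta\le c/n$.

## Appendix A. Content for Reference

The norm dual to $\gamma_2$ is
$$\gamma_2^*(U)=\max\sum_{x,y}U(x,y)\langle u_x,v_y\rangle,$$
where the maximum is over Hilbert space vectors of norm at most one. We write $\|U\|_1=\sum_{x,y}|U(x,y)|$ and use three standard facts [15, 16].

**(F1) Grothendieck's inequality.** If $\gamma_2(M)\le\gamma$, there are random $\pm1$-valued functions $\sigma,\tau$ with $M(x,y)=2\gamma\,\mathbb E[\sigma(x)\tau(y)]$.

**(F2) Semidefinite duality.** We have $\gamma_2^*(U)\le\kappa$ if and only if there are probability vectors $\pi_0,\rho_0$ with $|a^\top Ub|\le\kappa\|a\|_{\pi_0}\|b\|_{\rho_0}$ for all $a,b$.

**(F3)** Every entry of $M$ has absolute value at most $\gamma_2(M)$.

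By (F3), a decomposition in Definition 4 with tolerance at most one has $|g_1+g_2|\le2+\gamma$. After shifting so that $g_2$ vanishes at some point,
$$\|g_1\|_\infty\le2+\gamma,\qquad\|g_2\|_\infty\le2(2+\gamma).\tag{1}$$

If $U$ has zero row and column sums, Definition 4 gives
$$\langle f,U\rangle\le\alpha\|U\|_1+\gamma(f,\alpha)\,\gamma_2^*(U).\tag{2}$$
When $\gamma=\gamma(f,\alpha)>0$, some such $U\ne0$ attains equality. To see this, let $\mathcal K$ be the convex set of sums $M+E+g_1+g_2$ with $\gamma_2(M)\le\gamma$ and $\|E\|_\infty\le\alpha$. If $f$ were interior to $\mathcal K$, then $(1+s)f\in\mathcal K$ for some $s>0$, contradicting the minimality of $\gamma$. A supporting functional at $f$ is the required $U$. It annihilates all functions $g_1+g_2$ because it is bounded above on $\mathcal K$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Changing a leaf record affects one $R_i$ and $G$, each at privacy cost $\varepsilon/2$. Changing a center record affects only the last stage, at cost $\varepsilon$.

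We have $\mathbb E[B\sigma_i(x_i)R_i\mid x_i,y_i]=M(x_i,y_i)$. The bias is therefore at most $\alpha/2$, using (F3) if $M$ was discarded. By (1), the variance is
$$O\Big(\big(1+\tfrac\gamma\varepsilon\big)^2\Big(\frac1n+\frac1{\varepsilon^2n^2}\Big)\Big).$$
Either $\gamma=0$ or $\gamma>\alpha/4$, so $\gamma/(\alpha\varepsilon^2)\le4\gamma^2/(\alpha\varepsilon)^2$. Chebyshev's inequality now gives error at most $\alpha$ with probability $2/3$ when $n\ge C(\gamma^2/(\alpha\varepsilon)^2+n_0)$.

For training, estimate $\mathbb E_P[\ell h]$ to within $\alpha/2$ and output $\pm h$ according to the sign of the estimate. A wrong sign loses at most $\alpha$. Since $\gamma(f,\cdot)$ is nonincreasing, the stated bound covers both tasks. ∎

### B.2 Proof of Lemma 1

Each stage depends on only one side. Hence the probability of a transcript $t$, or its density, factors as $p(t,X)q(t,Y)$. Under the product input distribution, $X$ and $Y$ are therefore independent given $T$.

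**Step 1: posteriors.** Define
$$a_i(x)=\frac{\Pr[x_i=x\mid T,X_{<i}]}{\pi(x)},\qquad b_i(y)=\frac{\Pr[y_i=y\mid T,Y_{>i}]}{\rho(y)}.$$
Let $a_i'$ and $b_i'$ be these functions clipped to $[e^{-\varepsilon},e^\varepsilon]$.

Fix $X_{<i}$ and $Y$. By conditional independence and Bayes' rule, $a_i(x)$ is the likelihood ratio between the law of $T$ with $x_i=x$ and its law with $x_i\sim\pi$. Both laws average over $X_{>i}$. They are mixtures of laws on adjacent inputs, so they are $(\varepsilon,\delta)$-indistinguishable. Clipping from above and from below each changes $a_i(x)$ by at most $\delta$ in expectation. The same argument applies to $b_i$. Thus, for all $x$ and $y$,
$$\mathbb E\big[|a_i-a_i'|(x)\,\big|\,X_{<i},Y\big]\le2\delta,\qquad
\mathbb E\big[|b_i-b_i'|(y)\,\big|\,X,Y_{>i}\big]\le2\delta.\tag{3}$$

**Step 2: remainders.** Put $F_i=F(x_i,y_i)$ and
$$L_i=F(a_i,y_i)+F(x_i,b_i)-F(a_i,b_i).$$
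Define $L_i'$ in the same way from $a_i'$ and $b_i'$. Averaging over $y_i$ gives
$$\mathbb E[F_i-L_i\mid T,X,Y_{>i}]=0.\tag{4}$$
In particular, $\mathbb E[AF_i]=\mathbb E[AL_i]$.

By assumption 2 and (3), each of $F(a_i-a_i',y_i)$ and $F(x_i,b_i-b_i')$ has expected absolute value at most $4\delta$. The same bound holds for $F(a_i-a_i',b_i)$, which is a conditional expectation of the first. Also $\mathbb E|F(a_i',b_i-b_i')|\le4e^\varepsilon\delta$. Together with assumption 2, this gives
$$\mathbb E|L_i-L_i'|\le16e^\varepsilon\delta,\qquad|L_i'|\le6e^{2\varepsilon}.\tag{5}$$

**Step 3: each remainder is small.** Let $\eta=e^\varepsilon-1$. Assumption 1 gives $F(a_i',\cdot)=F(a_i'-1,\cdot)$. This function has $L^2(\rho)$ norm at most $\kappa\eta$ and is bounded by $2e^\varepsilon$.

Given $(T,X,Y_{>i})$, the record $y_i$ has density $b_i\le e^\varepsilon+|b_i-b_i'|$ with respect to $\rho$. Hence
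$$\mathbb EF(a_i',y_i)^2\le e^\varepsilon\kappa^2\eta^2+8e^{2\varepsilon}\delta,\qquad
\mathbb E|F(a_i',y_i)|\le e^\varepsilon\kappa\eta+4e^\varepsilon\delta .$$
The same bounds hold for $F(x_i,b_i')$, and $|F(a_i',b_i')|\le e^\varepsilon\kappa\eta$. Therefore
$$\mathbb E(L_i')^2\le18e^{2\varepsilon}\kappa^2\eta^2+72e^{2\varepsilon}\delta,\qquad
\mathbb E|L_i'|\le3e^\varepsilon\kappa\eta+8e^\varepsilon\delta.\tag{6}$$
Since $\eta\le\varepsilon e^\varepsilon$, equations (4)–(6) prove the second bound of the lemma.

**Step 4: the remainders are nearly orthogonal.** Let $i<j$. Then $L_j'$ is a function of $(T,X,Y_{>i})$, so (4) gives $\mathbb E[L_iL_j']=\mathbb E[F_iL_j']$. By (5),
$$\big|\mathbb E[L_i'L_j']-\mathbb E[F_iL_j']\big|\le96e^{3\varepsilon}\delta .$$
Next, averaging over $x_j$ gives
$$\mathbb E[L_j'-F_j\mid T,X_{<j},Y]=F(a_j-a_j',b_j')-F(a_j-a_j',y_j).$$
By (3) and assumption 2, the right side has expected absolute value at most $8e^\varepsilon\delta$, even conditionally on $(X_{<j},Y)$.

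The variable $F_i$ is a function of $(X_{<j},Y)$, and $\mathbb E|F_i|\le2$. Moreover $\mathbb E[F_iF_j]=0$, because different stars are independent and $F$ has mean zero. Hence $|\mathbb E[F_iL_j']|\le16e^\varepsilon\delta$, and
$$|\mathbb E[L_i'L_j']|\le112e^{3\varepsilon}\delta.\tag{7}$$

**Step 5: summation.** By (6) and (7),
$$\mathbb E\Big(\sum_iL_i'\Big)^2\le18ne^{2\varepsilon}\kappa^2\eta^2+112n^2e^{3\varepsilon}\delta .$$
Equations (4) and (5) and the Cauchy–Schwarz inequality then give
$$\Big|\mathbb E\Big[A\sum_iF_i\Big]\Big|\le5e^\varepsilon\kappa\eta\sqrt n+11ne^{3\varepsilon/2}\sqrt\delta+16ne^\varepsilon\delta .$$
This implies the first bound. ∎

### B.3 Proof of Theorem 2

Given $(T,X)$, the center side's memory has a law that does not depend on $Y$. The final output is therefore a randomized function of $(T,X)$. By group privacy, $T$ is $(\varepsilon',\delta')$-DP under replacing one $x_i$ or one $y_i$, where $\varepsilon'=d\varepsilon$ and $\delta'=de^{d\varepsilon}\delta$.

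**The hard distributions.** We may assume $\gamma=\gamma(f,3\alpha)>0$. By Appendix A, there is $U$ with zero row and column sums such that
$$\|U\|_1=1,\qquad\beta:=\langle f,U\rangle\ge3\alpha+\gamma\kappa_0,\qquad\text{where }\kappa_0=\gamma_2^*(U).\tag{8}$$
Take $\pi_0,\rho_0$ from (F2). Let $\pi$ be the average of $\pi_0$ and the row marginal of $|U|$. Define $\rho$ likewise from the column marginal. The matrix $U$ vanishes outside the supports of $\pi$ and $\rho$, so we restrict to these supports.

The function $F(x,y)=U(x,y)/(\pi(x)\rho(y))$ satisfies the assumptions of Lemma 1 with $\kappa=2\kappa_0$. For $|t|\le1$, define the probability distribution
$$P_t=\tfrac12\,\pi\otimes\rho+\tfrac12\big(|U|+tU\big).$$

**Reduction to product inputs.** Fix $A(T,X)\in[-1,1]$, and let $\varphi(t)$ be its expectation under $P_t^n$. Generate each star by first choosing one of the two mixture components. Let $I$ be the set of stars drawn from $\pi\otimes\rho$.

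Since $\frac{d}{dt}P_t=\frac12F\cdot(\pi\otimes\rho)$ and $\Pr[i\in I]=\frac12$, the product rule gives
$$\varphi'(t)=\frac12\sum_i\mathbb E\big[AF(x_i,y_i)\mid i\in I\big]=\mathbb E\Big[A\sum_{i\in I}F(x_i,y_i)\Big].$$
Condition on $I$ and on all records outside $I$. What remains is a private decoupled pipeline on at most $n$ samples from $\pi\otimes\rho$. Lemma 1 gives $|\varphi'(t)|\le\Lambda$ for all $t$, where
$$\Lambda=e^{2\varepsilon'}\min\big\{10\kappa_0\varepsilon'\sqrt n+27n\sqrt{\delta'},\ \ n(6\kappa_0\varepsilon'+24\delta')\big\}.$$
Thus, for $t\ge0$, the output laws under $P_t$ and $P_{-t}$ are within total variation distance $t\Lambda$.

**Estimation.** Take $t=3\alpha/\beta$. By (8), $t\le1$ and $t\kappa_0\le3\alpha/\gamma$. The means of $f$ under $P_t$ and $P_{-t}$ differ by $t\beta=3\alpha$. A successful estimator therefore forces $t\Lambda\ge1/3$.

If $\delta\le c/n^2$ with $c$ small enough, the $\delta'$ term in the first bound contributes at most $1/6$. It follows that
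$$30e^{2\varepsilon'}\alpha\varepsilon'\sqrt n/\gamma\ge1/6,$$
which is the first claim. If $\delta\le c/n$, the second bound gives $18e^{2\varepsilon'}\alpha\varepsilon'n/\gamma\ge1/6$, which is the second claim.

**Training.** Here $f$ changes sign when the label is flipped. Replace $U$ by its odd part under this flip. This preserves $\langle f,U\rangle$ and the zero sums, and it increases neither norm. After rescaling, (8) still holds.

We may also average $\pi_0$ with its flip. Indeed, the squared inequality in (F2) holds for both and is linear in $\pi_0$. Then $P_0$ is invariant under flipping the label, so every predictor satisfies
$$\mathbb E_{P_t}[\ell\hat h]=-\mathbb E_{P_{-t}}[\ell\hat h].$$
For $t=3\alpha/\beta$, the best weight achieves correlation $3\alpha/2$ under either distribution. A successful predictor has correlation at least $\alpha/2$, so no predictor succeeds for both. Again $t\Lambda\ge1/3$, and the same conclusions follow. ∎

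### B.4 Proof of Theorem 3

By Theorems 1 and 2, it suffices to bound $\gamma(\ell h,\cdot)$. We use $\gamma(\ell h,\cdot)\le\gamma_2(h)$ for upper bounds, and prove lower bounds at tolerance $0.3$.

**Lipschitz unit.** Extend $\psi$ from $[-2,2]$ by reflection to a 1-Lipschitz function of period 8. Parseval's identity and the Cauchy–Schwarz inequality show that its Fourier coefficients have absolute sum $O(1)$. Each function $\cos(\omega(s+s')+\theta)$ is an inner product of two unit vectors in the plane. Hence $\gamma_2(h)=O(1)$.

**Comparison.** Numbering bits from the most significant,
$$\operatorname{sign}(\xi-y)=\sum_{j=1}^k\mathbf 1[\xi_{<j}=y_{<j}]\,(\xi_j-y_j).$$
Each summand is a signed permutation matrix with repeated rows and columns, so $\gamma_2(h)\le k$.

For the lower bound, let $\gamma=\gamma(\ell h,0.3)$ and restrict to $\ell=1$. By (1), $h$ is within $0.3$ of a matrix with $\gamma_2$ norm at most $4\gamma+6$. Let $N=2^k$, and set $U(\xi,y)=1/(\xi-y)$ off the diagonal and zero on it. Then $\langle h,U\rangle=\|U\|_1=\Omega(Nk)$. Hilbert's inequality bounds the spectral norm of $U$ by $4$, so $\gamma_2^*(U)\le4N$. Therefore $0.7\|U\|_1\le4N(4\gamma+6)$, and $\gamma=\Omega(k)$.

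**Attention gate.** Under $Q_r$, let $\xi$ be uniform and let each $y_j$ independently equal $\xi_j$ with probability $(1+r)/2$. Put $m(r)=\mathbb E_{Q_r}h$, an odd function of $r$. The variable $\langle\xi,y\rangle/\sqrt k$ has mean $r\sqrt k$ and variance at most one. For $k\ge1600$, Chebyshev's inequality gives $m(10/\sqrt k)\ge0.95$.

Suppose a polynomial of degree $K$ is within $1/2$ of $m$ on $[-\frac12,\frac12]$. It is bounded by $3/2$ there, so Bernstein's inequality bounds its derivative on $[-\frac14,\frac14]$ by $3.5K$. It also rises by at least $0.9$ between $-10/\sqrt k$ and $10/\sqrt k$. Hence $K>\sqrt k/80$.

Now take $K=\lfloor\sqrt k/80\rfloor$. By duality, there is a signed measure $\nu$ on $[-\frac12,\frac12]$ with total variation one that annihilates polynomials of degree at most $K$ and has $\int m\,d\nu\ge1/2$. Define
$$U((\xi,\ell),y)=\frac\ell2\int Q_r(\xi,y)\,d\nu(r).$$
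This matrix has zero row and column sums, $\|U\|_1\le1$ and $\langle\ell h,U\rangle\ge1/2$.

In the Fourier basis, $\mathbb E_{Q_r}[a(\xi)b(y)]=\sum_Sr^{|S|}\hat a(S)\hat b(S)$. Every moment of $\nu$ has absolute value at most $2^{-K}$. Thus (F2), with uniform weights, gives $\gamma_2^*(U)\le2^{-K}$. By (2), $\gamma(\ell h,0.3)\ge0.2\cdot2^K$.

**Parity.** A sign matrix with $2^k$ columns has $\gamma_2\le2^{k/2}$. For the lower bound, let $\pi$ be uniform on pairs $(\xi,\ell)$ with $\xi\ne0$, and let $\rho$ be uniform. By orthonormality of characters, $F=\ell h$ satisfies the assumptions of Lemma 1 with $\kappa=(2^k-1)^{-1/2}$. Applying (2) to $U=F\cdot(\pi\otimes\rho)$ gives $\gamma(\ell h,0.3)\ge0.7/\kappa$. ∎

### B.5 Proof of Theorem 4

Use $\pi,\rho,F$ from the parity case above, and let $P_t=(1+tF)\cdot(\pi\otimes\rho)$. The data distribution is $P_w$. Let $A(T,X)$ be the expected correlation of the output predictor with $(-1)^{\langle\xi,y\rangle}$, and let $\varphi(t)=\mathbb E_{P_t^n}A$. The expected accuracy is
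$$\tfrac12+\tfrac14\big(\varphi(1)-\varphi(-1)\big).$$

For $|t|<1$, the distribution $P_t$ is a mixture that gives weight $1-|t|$ to $\pi\otimes\rho$. Let $I$ be the set of stars drawn from this component. As in Appendix B.3,
$$\varphi'(t)=\frac1{1-|t|}\,\mathbb E\Big[A\sum_{i\in I}F(x_i,y_i)\Big].$$
Apply Lemma 1 conditionally. Since $\mathbb E|I|=(1-|t|)n$, Jensen's inequality gives
$$|\varphi'(t)|\le e^{2\varepsilon}\min\Big\{5\kappa\varepsilon\sqrt{\tfrac n{1-|t|}}+27n\sqrt\delta,\ \ n(3\kappa\varepsilon+24\delta)\Big\}.$$
Integrating over $(-1,1)$ proves the accuracy bound.

For gradient perturbation, $\sum_i\ell_i(-1)^{\langle\xi_i,y_i\rangle}=wn$. Adding $\mathrm{Lap}(2/\varepsilon)$ noise changes its sign with probability $\frac12e^{-\varepsilon n/2}$. ∎

### B.6 Proof of Theorem 5

**Upper bound.** Take $M$ and $c_h$ attaining $\gamma=\gamma_D(\mathcal H,\alpha/4)$. Then $|c_h|\le2+\gamma$. By (F1), write $M(h,z)=2\gamma\,\mathbb E[\sigma(h)\tau(z)]$. Publish independent copies $(\sigma_i,\tau_i)$ and the $\varepsilon$-randomized response $R_i$ of $\tau_i(z_i)$. Estimate $\mathbb E[\ell h]$ by
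$$\frac1n\sum_i\ell_i\Big(c_h+\frac{2\gamma\,\sigma_i(h)R_i}{\tanh(\varepsilon/2)}\Big).$$
The bias is at most $\alpha/4$, and each term is $O(1+\gamma/\varepsilon)$. By Hoeffding's inequality and a union bound, all estimates are within $\alpha/2$ with probability at least $2/3$. Output a hypothesis with the largest estimate.

**Lower bound.** Let $\gamma=\gamma_D(\mathcal H,2\alpha)$. The supporting functional argument of Appendix A gives a nonzero matrix $U(h,z)=q_hu_h(z)D(z)$ with $q_h\ge0$, $|u_h|\le1$ and $\mathbb E_Du_h=0$, such that
$$\sum_hq_h(\beta_h-2\alpha)\ge\gamma\,\gamma_2^*(U),\qquad\text{where }\beta_h=\mathbb E_D[u_hh].$$
Keep the hypotheses with $\beta_h>2\alpha$. Let $Z$ be the sum of $q_h\beta_h$ over them, so that $Z\ge\gamma\gamma_2^*(U)$. Draw a kept $h$ with probability $q_h\beta_h/Z$, and set $v_h=2\alpha u_h/\beta_h$.

Then $|v_h|\le1$, $\mathbb E_Dv_h=0$ and $\mathbb E_D[v_hh]=2\alpha$. By the definition of $\gamma_2^*$, every function $a$ with values in a Hilbert space satisfies
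$$\mathbb E_h\big\|\mathbb E_D[v_ha]\big\|\le\frac{2\alpha}\gamma\max_z\|a(z)\|.\tag{9}$$

Let $\mathbb P_h$ be the law of $(T,\ell_1,\dots,\ell_n)$ when $\mathbb E[\ell\mid z]=v_h(z)$. Let $\mathbb P_0$ be its law when the labels are independent fair signs. The embedding $T$ has the same law in both cases.

Put $a_i(z)=\Pr[z_i=z\mid T,z_{<i}]/D(z)$, and clip it to $a_i'$ as before. The argument for (3) gives $\mathbb E|a_i-a_i'|(z)\le2\delta$. A sign with mean $b$ has divergence at most $b^2$ from a fair sign. The chain rule and convexity therefore give
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_0)\le\sum_i\mathbb E\big(\mathbb E[\ell_i\mid T,z_{<i},\ell_{<i}]\big)^2=\sum_i\mathbb E\big(\mathbb E_D[v_ha_i]\big)^2 .$$
Write $a_i=1+(a_i'-1)+(a_i-a_i')$. The constant contributes nothing. The last part contributes at most $1+e^\varepsilon$ in absolute value, and at most $2\delta$ in expected absolute value. Pinsker's inequality and the triangle inequality give
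$$\mathrm{TV}(\mathbb P_h,\mathbb P_0)\le\Big(\sum_i\mathbb E\big(\mathbb E_D[v_h(a_i'-1)]\big)^2\Big)^{1/2}+\sqrt{2(1+e^\varepsilon)n\delta}.$$
Apply (9) to $a(z)=(a_i'(z)-1)_{i\le n}$, viewed as an $n$-tuple of square-integrable functions of $(T,z_1,\dots,z_n)$. This yields
$$\mathbb E_h\mathrm{TV}(\mathbb P_h,\mathbb P_0)\le\frac{2\alpha(e^\varepsilon-1)\sqrt n}\gamma+\sqrt{2(1+e^\varepsilon)n\delta}.\tag{10}$$

Success under $\mathbb P_h$ requires $\mathbb E_D[v_h\hat h]\ge\alpha$. Under $\mathbb P_0$, the output is independent of $h$. By (9) and Markov's inequality, this event then has probability at most $2/\gamma\le1/3$. The left side of (10) is therefore at least $1/3$. For $\delta\le c/n$ with $c$ small enough, this gives $n\ge c\gamma^2/(\alpha\varepsilon)^2$. ∎
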